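\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Coded Distributed Computing of Medians: The Optimal One-Round Load Exponent for Polynomially Long Values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shuffling intermediate values accounts for much of the cost of a MapReduce job. When the Reduce function is a sum, compressed coded distributed computing makes the communication load independent of the number $N$ of files. Aggregates such as the median have no combiner. For them, the load of coded distributed computing (CDC) is proportional to $N$, and replicating files improves only the constant. We show that replication can lower the \emph{exponent} of $N$, and we determine the best exponent.

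Consider one job and one round of shuffling on a fixed number $K$ of nodes. Each node stores a fixed rational fraction $\mu<1$ of the files, and $N$ grows through multiples of a constant. For every $\epsilon>0$, once the length of the values exceeds a polynomial in $N$ that depends on $\epsilon$, the optimal load of the exact median lies between $\Omega(N^{e^*})$ and $O(N^{e^*+\epsilon})$. The exponent $e^*$ is given by an explicit finite optimization and satisfies $(1-\mu)\frac{K}{K-1}\le e^*\le 1-\mu+\frac{4}{\sqrt K}$. The upper bound holds for every rank-weighted sum, including quantiles and trimmed sums. The lower bound holds for every placement and every code. For independent uniform values of polynomial length and error probability $1/N$, the optimal exponent is $e^*/2$. Whenever $e^*<1$, the median also admits a polynomial saving for values of any length.
\end{abstract}

\section{Introduction}

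Two tools are available for reducing the traffic between the Map and Reduce phases of a distributed job. A combiner~\cite{DG} replaces several intermediate values of one function by a single value. Coded distributed computing (CDC)~\cite{CDC} stores files redundantly and uses the resulting side information for multicasting. Suppose that $K$ nodes each store a fraction $\mu$ of $N$ files, with $\mu K$ an integer. Then CDC achieves the load
\begin{equation}\label{eq:cdc}
L_{\textup{CDC}}=\frac{(1-\mu)N}{\mu K},
\end{equation}
measured in intermediate values per output function. This is optimal if the reducers must recover all their intermediate values.

Li, Maddah-Ali and Avestimehr~\cite{CCDC} pointed out that the factor $N$ in \eqref{eq:cdc} prevents a given cluster from scaling to large datasets. Their compressed CDC scheme removes this factor when the Reduce function is a sum, and later work~\cite{CAMR} lowered the number of jobs needed. These schemes rely on a combiner. Many basic aggregates have none: medians, quantiles, and the sum of all gradients except those of largest norm are examples. Such aggregates are called \emph{holistic} in the database literature~\cite{Gray}. The weight of each value depends on how it compares with the whole dataset, so no node knows which of its values matter. We ask how the load of these aggregates must grow with $N$.

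We answer this question in the one-round model of~\cite{CCDC}, for a single job. Throughout, $K$ and the rational number $\mu<1$ are fixed, and $N$ grows through multiples of a constant. We propose a scheme, \emph{holistic CDC}, that computes any rank-weighted sum exactly with load $O(N^{e^*+\epsilon})$, provided that the values have a sufficiently large polynomial length. We also prove that every scheme for the median of values with at least $4\log_2N$ bits has load $\Omega(N^{e^*})$. The exponent $e^*=e^*(K,\mu)$ is explicit and tends to $1-\mu$ as $K$ grows. For long values, the tradeoff between storage and communication is therefore roughly
\[
L\approx N^{1-\mu}.
\]
Schemes that only select and forward values need load $\Omega(N)$. So the gain from coding, which is $\mu K$ in CDC, here grows polynomially with the dataset. This happens already on three nodes.

Two further results show that the gain depends neither on adversarial data nor on long values. For independent uniform values of polynomial length and error probability $1/N$, the optimal exponent of the median is exactly $e^*/2$. For values of any length, the median can be computed with load $O(N^{1-\theta})$ for some $\theta>0$ whenever $e^*<1$. We do not determine the optimal exponent for short values.

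\subsection*{Other Related Work}

The usual ways to make selection cheap are to allow several passes, as in Munro and Paterson~\cite{MP}, or to accept an approximate rank~\cite{Merge}. We know of no earlier one-round scheme for the exact median with worst-case load $o(N)$ at fixed $K$ and $\mu<1$.

With overlapping inputs, the median contains the Sum-Index, or generalized addressing, problem of simultaneous-message communication. Our converse adapts the counting argument of Pudl\'ak, R\"odl and Sgall~\cite{PRS} and Babai, G\'al, Kimmel and Lokam~\cite{BGKL} for that problem. Sublinear protocols for it appear in those papers and in~\cite{Ambainis,Sun}. They retrieve one bit whose address is a sum of short inputs, and they do not meet the counting bound. In our problem the address depends on how entire sorted lists interleave, the overlap pattern is arbitrary, and the counting bound turns out to give the right exponent for long values. Fractional covers also govern one-round join processing~\cite{BKS}.

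The identity behind our scheme is a linear-algebraic form of the coded caching scheme of Maddah-Ali and Niesen~\cite{MAN}. Derivatives play a related role in private information retrieval~\cite{WY}. Polynomial caching gains with polynomially long files were obtained in~\cite{STD} from Ruzsa--Szemer\'edi graphs. To reach the optimal exponent we use two other ideas. One is the telescoping argument from the fundamental lemma of real interpolation~\cite{BL}. The other is to take tensor powers of a decomposition of constant size, as is done for matrix rigidity in~\cite{Alman}.

\section{Motivating Example}\label{sec:example}

Let $K=3$ and $\mu=\frac23$. Split the files into three batches of $n=N/3$ files, and store each batch on a different pair of nodes. There are three functions, one for each node. Each function is the median of $N$ values of $T$ bits, that is, the value of rank $\tau=\lceil N/2\rceil$. By symmetry it suffices to serve Node~3.

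Node~3 lacks the batch shared by Nodes~1 and~2. Let $A_1,\dots,A_n$ be the values of this batch in increasing order. The rank of $A_i$ among all $N$ values is $i+x(i)+y(i)$. Here $x(i)$ counts the values preceding $A_i$ in the other batch of Node~1, and $y(i)$ counts those in the other batch of Node~2. The tables $x$ and $y$ are cheap to send when $T$ is large, and they tell Node~3 the order of all the values. It remains to deliver
\[
F=\sum_{i=1}^n \ind[i+x(i)+y(i)=\tau]\,A_i .
\]
The difficulty is that Node~1 does not know $y$ and Node~2 does not know $x$.

\subsubsection{Forwarding}
Sending the whole batch costs $N/3$. Sending a selected part of it saves at most a constant factor in the worst case (Remark~\ref{rem:forward}).

\subsubsection{CDC}
Coding across the three functions halves this load, to $N/6$.

\subsubsection{Holistic CDC}
Let $j=(i,u)$ range over the $m=n(n+1)$ pairs with $1\le i\le n$ and $0\le u\le n$. Put
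\[
\eta_j=\ind[y(i)=u],\qquad f_j=\ind[i+x(i)+u=\tau]\,A_i .
\]
Then $F=\sum_j\eta_jf_j$. Node~1 knows all $f_j$, and Node~2 knows $\eta$.

Read the bits of each value as the coefficients of a homogeneous polynomial over $\mathbb F_2$ of degree $\kappa=\lceil m/\sqrt n\rceil$ in variables $z_1,\dots,z_m$. For this example we take $T=\binom{\kappa+m-1}{\kappa}$. Write $\partial_\eta=\sum_j\eta_j\,\partial/\partial z_j$. The product rule gives
\begin{equation}\label{eq:leibniz}
F=\partial_\eta\Big(\sum_j z_jf_j\Big)-\sum_j z_j\,\partial_\eta f_j .
\end{equation}
Node~1 sends the single polynomial $\sum_jz_jf_j$, of degree $\kappa+1$. Its length is $\frac{\kappa+m}{\kappa+1}T\le(\sqrt n+1)T$. Node~2 sends the $n$ polynomials $\partial_\eta A_i$, of degree $\kappa-1$. Their total length is $\frac{n\kappa}{\kappa+m-1}T\le(\sqrt n+1)T$. Node~3 knows both tables, so it can form every $\partial_\eta f_j$ and evaluate \eqref{eq:leibniz}. The load is $2\sqrt{N/3}+O(1)$.

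If one works modulo the squares $z_j^2$ and takes $\eta$ to be a unit vector, the two messages become the broadcast and the cache of~\cite{MAN}. The general scheme must overcome two obstacles. The example needs exponentially long values. Also, on a larger cluster there are many tables, and the senders know overlapping subsets of them.

\section{Problem Formulation and Main Results}

We write $[n]=\{1,\dots,n\}$. A job computes $Q$ functions of $N$ files. File $i$ contributes an intermediate value $v_{q,i}$ of $T$ bits to function $q$. The Map functions are arbitrary, so the values are arbitrary.

We view a value as a vector of $t$ symbols from the ring $R=\mathbb Z_{2^\omega}$, so that $T=\omega t$. Fix any total order on $R^t$. Let $\rho_{q,i}\in[N]$ be the rank of $v_{q,i}$ among $v_{q,1},\dots,v_{q,N}$, with ties broken by file index. A \emph{rank-weighted sum} is a Reduce function
\begin{equation}\label{eq:reduce}
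\phi_q=\sum_{i=1}^N c(\rho_{q,i})\,v_{q,i},
\end{equation}
where $c:[N]\to R$ is known to all nodes. The \emph{median} is the case in which $\omega=1$, the values are ordered as $T$-bit integers, and $c$ is the indicator of $\tau=\lceil N/2\rceil$. Ordering fixed-point vectors by norm and letting $c$ be the indicator of an interval gives a trimmed sum, if $\omega$ is large enough to avoid overflow. Values are ranked as wholes, not coordinate by coordinate.

\subsection{Network model}
There are $K\ge2$ nodes on an error-free broadcast network, and $K$ divides $Q$. Each node reduces $Q/K$ of the functions. Before the values are known, each node stores at most $\mu N$ files, where $\mu\in[\frac1K,1)$ is rational. Every file is stored somewhere. For a nonempty $\cP\subseteq[K]$, the \emph{batch} $\cB_\cP$ is the set of files stored at exactly the nodes in $\cP$. We put $N_\cP=|\cB_\cP|$.

\subsection{Distributed computing model}
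\noindent\textbf{Map phase.} Each node obtains $v_{q,i}$ for all $q$ and all files $i$ that it stores.

\noindent\textbf{Shuffle phase.} Node~$k$ broadcasts one message of a fixed length $\ell_k$ bits. The message is an arbitrary function of the node's own intermediate values.

\noindent\textbf{Reduce phase.} Each node computes its functions from the messages and its own values. Except in Theorem~\ref{thm:iid}, the outputs must be correct on every input.

\begin{definition}[Communication load]
The load of a scheme is $L=(\ell_1+\dots+\ell_K)/(QT)$.
\end{definition}

We keep $K,Q,\mu$ fixed and let $N\to\infty$. Implied constants may depend on $K,Q,\mu$ and $\epsilon$, but not on $N$ or $T$. In all upper bounds, $N$ is a multiple of a constant depending on $K$ and $\mu$, so that the batch sizes are integers.

\subsection{Main Results}

Let $\cF$ be a nonempty family of nonempty subsets of $[K]$. For a probability distribution $\alpha$ on $\cF$, put $\alpha[k]=\sum_{\cP\ni k}\alpha_\cP$. We call $\cF$ \emph{admissible} if some such $\alpha$ has $\alpha[k]\le\mu$ for all $k$. For $\cS\in\cF$, define
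\begin{equation}\label{eq:game}
\beta(\cF,\cS)=\max_{\lambda}\,\min_{\cP\in\cF}\lambda(\cP\cap\cS)=\min_{\alpha}\,\max_{k\in\cS}\alpha[k].
\end{equation}
Here $\lambda$ ranges over distributions on $\cS$, and $\alpha$ over distributions on $\cF$. The two expressions agree by the minimax theorem. Informally, $\beta(\cF,\cS)$ measures how well the nodes that store one batch cover all the other batches.

\begin{definition}[Load exponent]
\begin{equation}\label{eq:exponent}
e^*=e^*(K,\mu)=1-\max_{\cF\textup{ admissible}}\ \min_{\cS\in\cF}\ \beta(\cF,\cS).
\end{equation}
\end{definition}

The family of singletons is admissible, so $e^*$ is well defined and at most $1$.

\begin{theorem}\label{thm:main}
\textup{(a)} For every $\epsilon>0$ there is a constant $C=C(K,\epsilon)$ such that, if $t\ge N^C$, holistic CDC computes any rank-weighted sum with load
\[
L=O(N^{e^*+\epsilon}).
\]
\textup{(b)} If $T\ge4\log_2N$, every scheme for the median, with any file placement, has load
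\[
L=\Omega(N^{e^*}).
\]
\end{theorem}

\begin{theorem}\label{thm:exponent}
The load exponent satisfies
\begin{equation}\label{eq:bounds}
(1-\mu)\frac{K}{K-1}\ \le\ e^*\ \le\ 1-\mu+\frac{4}{\sqrt K}.
\end{equation}
The left inequality is an equality if $r=\mu K$ is an integer and either $K-r$ divides $K-1$ or there is a symmetric design on $K$ points with blocks of size $r$. Moreover, $e^*<1$ if and only if some admissible family is pairwise intersecting.
\end{theorem}

\begin{theorem}[Values of any length]\label{thm:short}
If $e^*<1$, there is $\theta=\theta(K,\mu)>0$ such that, for every $T\ge1$, the median can be computed with load $O(N^{1-\theta})$.
\end{theorem}

\begin{theorem}[Independent values]\label{thm:iid}
Suppose that all intermediate values are independent and uniform, and that a scheme for the median may fail with probability at most $1/N$. For every $\epsilon>0$ there is $C=C(K,\epsilon)$ such that load $O(N^{e^*/2+\epsilon})$ is achievable when $T\ge N^C$. Every such scheme has load $\Omega(N^{e^*/2})$ when $T\ge4\log_2N$.
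\end{theorem}

Sections~\ref{sec:scheme} and~\ref{sec:converse} prove the two parts of Theorem~\ref{thm:main}. The other theorems are proved in the appendices.

\begin{remark}
Theorem~\ref{thm:exponent} gives $e^*=\frac12$ for $(K,\mu)=(3,\frac23)$, so the load in Section~\ref{sec:example} is optimal up to a constant factor. It also gives $e^*=\frac23$ for $(K,\mu)=(7,\frac37)$, and $e^*=\frac1{K-1}$ for $\mu=1-\frac1K$. The exponent is below $1$ as soon as $\mu>4/\sqrt K$. \hfill$\square$
\end{remark}

\begin{remark}
Holistic CDC addresses every packet to one reducer, so its gain needs no multicast support. The placements it favors also differ from that of CDC, which uses all subsets of $\mu K$ nodes. For $\mu\le\frac12$ that family contains disjoint sets, and its value in \eqref{eq:game} is zero. \hfill$\square$
\end{remark}

\begin{remark}
The restriction to one round, inherited from~\cite{CDC,CCDC}, is essential. With a pairwise intersecting placement and long values, a preliminary round could announce all ranks, after which a combiner would give load $O(1)$. Our constants, including $C$, are large and have not been optimized. The results describe scaling, and we make no claim about practical parameter ranges. \hfill$\square$
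\end{remark}

\section{Description of the Holistic CDC Scheme}\label{sec:scheme}

Put $\beta=1-e^*$. If $\beta=0$, sending every value proves Theorem~\ref{thm:main}(a). We therefore assume $\beta>0$.

\subsection{File placement}\label{sec:placement}

Choose a family $\cF$ attaining the maximum in \eqref{eq:exponent}. Since $\mu$ is rational, some rational distribution $\alpha$ witnesses its admissibility. Delete from $\cF$ the sets of weight zero. By the first expression in \eqref{eq:game}, this does not decrease $\beta(\cF,\cS)$ for the remaining sets $\cS$. For each $\cP\in\cF$, store $\alpha_\cP N$ files on exactly the nodes of $\cP$. Node~$k$ then stores $\alpha[k]N\le\mu N$ files.

For every $\cS\in\cF$ there is a distribution $\lambda$ on $\cS$ with
\begin{equation}\label{eq:cover}
\lambda(\cP\cap\cS)\ge\beta\qquad\text{for all }\cP\in\cF.
\end{equation}
In particular, any two batches are stored together at some node. Put $d=|\cF|-1$. Since $\mu<1$, we have $1\le d<2^K$.

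\smallskip
\noindent\textbf{Example (file placement).} Let $K=7$ and $\mu=\frac37$. Identify the nodes with the points of the Fano plane, and place $N/7$ files on each line. Two distinct lines share one point, so the uniform distribution on a line satisfies \eqref{eq:cover} with $\beta=\frac13$. \hfill$\square$

\subsection{Code construction}

An \emph{$(m,h)$-array} is an $m\times m$ array $B=(B_{jj'})$ whose entries are $h\times h$ matrices over $R$. The \emph{identity array} has $I_h$ on its diagonal and zero elsewhere. We consider two ways of factoring an array:
\begin{equation}\label{eq:factor}
B_{jj'}=D_jE_{j'}\quad\text{for all }j,j',
\qquad\text{and}\qquad
B_{jj'}=W_{j'}P_j\quad\text{for all }j,j'.
\end{equation}
Let $w(B)$ be the least possible inner dimension in the first factorization, divided by $h$. Define $w'(B)$ in the same way from the second. Both are zero for the zero array and at most $m$ for the identity array.

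Concatenating factorizations shows that $w$ and $w'$ are subadditive. The tensor product of arrays $B$ and $\tilde B$ has entries $B_{jj'}\otimes\tilde B_{ii'}$, with row index $(j,i)$ and column index $(j',i')$. Tensoring factorizations shows that $w$ and $w'$ are submultiplicative.

The next lemma splits the identity array into a few pieces, for each of which the product $ww'$ is small.

\begin{lemma}\label{lem:identity}
For every $\epsilon>0$ there is $C_1=C_1(\epsilon)\ge1$ with the following property. Let $m\ge2$ and $\Lambda=C_1m^\epsilon$. For some $h\le m^{C_1}$, the identity $(m,h)$-array is a sum of at most $\Lambda$ arrays $B$, each of which has a parameter $g>0$ with
\begin{equation}\label{eq:widths}
w(B)\le\Lambda g,\qquad w'(B)\le\Lambda/g.
\end{equation}
\end{lemma}

\begin{proof}
Choose an integer $\sigma\ge1$ with $2\sigma+6\le2^{\epsilon\sigma}$, and put $m_0=2^\sigma$. We first treat arrays with $m_0$ rows.

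\emph{Step 1: one splitting at each scale.}
Let $H_\kappa$ be the free $R$-module of homogeneous polynomials of degree $\kappa$ in $z_1,\dots,z_{m_0}$. Its dimension is $\binom{\kappa+m_0-1}{\kappa}$. For $0\le s\le\sigma$, put $\kappa_s=m_0/2^s\ge1$. Then
\begin{equation}\label{eq:dims}
\frac{\dim H_{\kappa_s+1}}{\dim H_{\kappa_s}}=\frac{\kappa_s+m_0}{\kappa_s+1}\le2^{s+1},
\qquad
\frac{\dim H_{\kappa_s-1}}{\dim H_{\kappa_s}}=\frac{\kappa_s}{\kappa_s+m_0-1}\le2^{-s}.
\end{equation}
Let $H=\bigotimes_{s=0}^\sigma H_{\kappa_s}$. Its dimension $h_0$ depends only on $\sigma$. Let $z^{(s)}_j$ and $\partial^{(s)}_j$ denote multiplication by $z_j$ and formal differentiation in $z_j$, applied to factor $s$. Define $(m_0,h_0)$-arrays by
\begin{align*}
(G_s)_{jj'}&=\partial^{(s)}_jz^{(s)}_{j'}, & (G'_s)_{jj'}&=-z^{(s)}_{j'}\partial^{(s)}_j && (0\le s\le\sigma),\\
(G_{-s})_{jj'}&=-z^{(s)}_j\partial^{(s)}_{j'}, & (G'_{-s})_{jj'}&=\partial^{(s)}_{j'}z^{(s)}_j && (1\le s\le\sigma).
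\end{align*}
Let $G_{\sigma+1}$ and $G'_{-\sigma-1}$ be the identity array, and let $G'_{\sigma+1}=G_{-\sigma-1}=0$.

By the product rule, $G_s+G'_s$ is the identity array for every $|s|\le\sigma+1$. The displayed formulas are factorizations of the forms \eqref{eq:factor}. So \eqref{eq:dims}, together with the bound $m_0$ for the identity array, gives
\[
w(G_s)\le2^{1+s},\qquad w'(G'_s)\le2^{1-s}\qquad(|s|\le\sigma+1).
\]

\emph{Step 2: telescoping.}
For $-\sigma-1\le s\le\sigma$, put
\[
B_s=G_{s+1}-G_s=G'_s-G'_{s+1}.
\]
These $2\sigma+2$ arrays sum to the identity array. The first expression gives $w(B_s)\le6\cdot2^s$. The second gives $w'(B_s)\le3\cdot2^{-s}$.

\emph{Step 3: tensor powers.}
Let $\ell=\lceil(\log_2m)/\sigma\rceil$. The identity $(m_0^\ell,h_0^\ell)$-array is the sum of the $(2\sigma+2)^\ell$ arrays $B_{s_1}\otimes\dots\otimes B_{s_\ell}$. With $g=2^{s_1+\dots+s_\ell}$, such an array has $w\le6^\ell g$ and $w'\le3^\ell/g$. The numbers $(2\sigma+2)^\ell$, $6^\ell$ and $3^\ell$ are all at most $2^{\epsilon\sigma\ell}\le2^{\epsilon\sigma}m^\epsilon$. Also $h=h_0^\ell\le m^{2\log_2h_0}$, because $\ell\le2\log_2m$.

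Finally, keep only $m$ of the $m_0^\ell$ indices, the same ones for rows and columns. This increases neither $w$ nor $w'$.
\end{proof}

We now use these arrays to deliver a weighted sum whose weights no sender knows.

\begin{lemma}\label{lem:delivery}
Fix $d\ge1$ and $\epsilon>0$. There is $C_2=C_2(d,\epsilon)\ge1$ with the following property. Let $M\ge2$, $n\le M$, $|\cX|\le M$, $0<\beta\le1$ and $t\ge M^{C_2}$. Let $\psi:[n]\times\cX^d\to R$ be a publicly known function.

Suppose that several senders all know vectors $A_1,\dots,A_n\in R^t$. There are tables $x_1,\dots,x_d:[n]\to\cX$, and sender $k$ knows $x_l$ for $l$ in a fixed set $\cV_k\subseteq[d]$. A receiver knows all the tables. Suppose that some distribution $\lambda$ on the senders satisfies $\lambda(\{k:l\in\cV_k\})\ge\beta$ for every $l$. Then the receiver can recover
\[
F=\sum_{i=1}^n\psi\big(i,x_1(i),\dots,x_d(i)\big)A_i
\]
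from simultaneous fixed-length messages with $O(n^{1-\beta}M^\epsilon t)$ symbols in total. The implied constant depends only on $d$ and $\epsilon$.
\end{lemma}

\begin{proof}
Put $m=M^2$, and regard $[n]\times\cX$ as a subset of $[m]$. Let $\eta_l\in\{0,1\}^m$ be the indicator of $\{(i,x_l(i)):i\in[n]\}$. For $\mathbf j=(j_1,\dots,j_d)\in[m]^d$, put $f_{\mathbf j}=\psi(i,u_1,\dots,u_d)A_i$ if $j_l=(i,u_l)$ for all $l$ with a common $i$. Put $f_{\mathbf j}=0$ otherwise. Then
\begin{equation}\label{eq:multilinear}
F=\sum_{\mathbf j}\eta_1(j_1)\cdots\eta_d(j_d)\,f_{\mathbf j}.
\end{equation}
Each $f_{\mathbf j}$ is a publicly known multiple of one $A_i$, so every sender knows it.

Apply Lemma~\ref{lem:identity} with $\epsilon/(4d)$ in place of $\epsilon$. Then $\Lambda^{2d}=O(M^\epsilon)$, and $h^d\le M^{C_2}$ for $C_2=2dC_1$. Pad the vectors with zeros to a length divisible by $h^d$, which at most doubles $t$. We treat each piece of length $h^d$ separately. We may thus assume that $A_i\in(R^h)^{\otimes d}$ and $t=h^d$.

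For an array $B$, write $B[\eta]_{j'}=\sum_j\eta(j)B_{jj'}$. Summing $B[\eta]_{j'}$ over the arrays of Lemma~\ref{lem:identity} gives $\eta(j')I_h$. So by \eqref{eq:multilinear}, $F$ is the sum of at most $\Lambda^d$ terms
\begin{equation}\label{eq:term}
\sum_{\mathbf j}\Big(B^1[\eta_1]_{j_1}\otimes\dots\otimes B^d[\eta_d]_{j_d}\Big)f_{\mathbf j},
\end{equation}
one for each $d$-tuple $(B^1,\dots,B^d)$ of those arrays. It suffices to deliver each term with at most $\Lambda^dn^{1-\beta}t$ symbols.

Fix a term, and let $g_l$ be the parameter of $B^l$. Take factorizations \eqref{eq:factor} that satisfy \eqref{eq:widths}. They give
\begin{equation}\label{eq:twoways}
B^l[\eta_l]_j=\bar D^lE^l_j=W^l_j\bar P^l,
\qquad\text{where}\quad
\bar D^l=\sum_{j}\eta_l(j)D^l_j,\quad \bar P^l=\sum_j\eta_l(j)P^l_j .
\end{equation}
The matrices $E^l_j$ and $W^l_j$ are public. The matrices $\bar D^l$ and $\bar P^l$ are known to anyone who knows $x_l$.

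Put $\gamma_l=\max\{g_l,1\}$, $\Gamma=\prod_l\gamma_l$ and $\Gamma_k=\prod_{l\in\cV_k}\gamma_l$. Since every $\log\gamma_l$ is nonnegative, $\sum_k\lambda(k)\log\Gamma_k\ge\beta\log\Gamma$. Hence some sender $k$ has $\Gamma_k\ge\Gamma^\beta$. This sender delivers the term in one of two ways.

\emph{Case $\Gamma\le n$: combine the values.}
The sender computes \eqref{eq:term} with $B^l[\eta_l]_{j_l}$ replaced by $E^l_{j_l}$ for every $l\notin\cV_k$, and sends the result. This uses only the tables that it knows. The receiver applies $\bar D^l$ to tensor factor $l$ for every $l\notin\cV_k$. By \eqref{eq:twoways}, it obtains \eqref{eq:term}. The number of symbols sent is at most
\[
t\prod_{l\notin\cV_k}\Lambda g_l\le\Lambda^d\frac{\Gamma}{\Gamma_k}\,t\le\Lambda^d\Gamma^{1-\beta}t\le\Lambda^dn^{1-\beta}t.
\]

\emph{Case $\Gamma>n$: shorten each value.}
Let $\mathcal U=\{l\in\cV_k:g_l>1\}$. Let $\Pi$ act as $\bar P^l$ on the factors $l\in\mathcal U$ and as the identity on the other factors. The sender sends $\Pi A_1,\dots,\Pi A_n$, from which the receiver obtains every $\Pi f_{\mathbf j}$. The receiver applies $W^l_{j_l}$ to the factors $l\in\mathcal U$ and $B^l[\eta_l]_{j_l}$ to the other factors, and sums over $\mathbf j$. By \eqref{eq:twoways}, it obtains \eqref{eq:term}. The number of symbols sent is at most
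\[
nt\prod_{l\in\mathcal U}\frac{\Lambda}{g_l}\le\Lambda^d\frac{n}{\Gamma_k}\,t\le\Lambda^dn\Gamma^{-\beta}t\le\Lambda^dn^{1-\beta}t.
\]

The choice of sender and of case depends only on the tuple of arrays. So the message lengths do not depend on the data.
\end{proof}

\subsection{Coded computing}\label{sec:computing}

We treat each function separately and drop the index $q$. Fix $\cS\in\cF$, and let $\cP_1,\dots,\cP_d$ be the other members of $\cF$. The nodes of $\cS$ deliver the contribution of the batch $\cB_\cS$ to \eqref{eq:reduce}. Their messages have two parts, which are sent in the same round.

\subsubsection{Rank tables}
Let $A_1,\dots,A_n$, with $n=N_\cS$, be the values of $\cB_\cS$ in order of rank. Let $x_l(i)\in\{0,\dots,N\}$ be the number of values of $\cB_{\cP_l}$ that precede $A_i$. Every node of $\cS\cap\cP_l$ knows the table $x_l$. This set is nonempty by \eqref{eq:cover}, and one of its nodes sends $x_l$ to the reducer. The tables take $O(N\log N)$ bits.

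\subsubsection{Coded values}
The rank of $A_i$ is $i+\sum_lx_l(i)$, so the contribution of the batch is
\begin{equation}\label{eq:contribution}
\sum_{i=1}^nc\Big(i+\sum_{l=1}^dx_l(i)\Big)A_i .
\end{equation}
Extend $c$ by zero outside $[N]$. Apply Lemma~\ref{lem:delivery} with $M=N+1$, with the nodes of $\cS$ as senders, and with $\cV_k=\{l:k\in\cP_l\}$. Its hypothesis on $\lambda$ is \eqref{eq:cover}. If $t\ge N^{2C_2}$, the reducer obtains \eqref{eq:contribution} from $O(N^{1-\beta+\epsilon}T)$ bits. Under the same condition, the tables take $O(T)$ bits.

The reducer adds up the contributions of the fewer than $2^K$ batches. The load is $O(N^{1-\beta+\epsilon})=O(N^{e^*+\epsilon})$, which proves Theorem~\ref{thm:main}(a).

\smallskip
\noindent\textbf{Example (coded computing).} In the Fano placement each batch has six tables, and each of its three nodes knows two of them. Every term \eqref{eq:term} satisfies $\prod_{k\in\cS}\Gamma_k=\Gamma$, so one of the three nodes has $\Gamma_k\ge\Gamma^{1/3}$. The load is $O(N^{2/3+\epsilon})$, while $L_{\textup{CDC}}=4N/21$. \hfill$\square$

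\section{Converse}\label{sec:converse}

We first show that every placement has a large batch whose nodes cover the other large batches poorly.

\begin{lemma}\label{lem:heavy}
There is $\delta=\delta(K,\mu)\in(0,1)$ such that every placement has
\begin{itemize}
\item an admissible family $\cF=\{\cS,\cP_1,\dots,\cP_d\}$ with $\cS\ne[K]$ and $N_\cP\ge\delta N$ for all $\cP\in\cF$, and
\item a distribution $(\alpha_1,\dots,\alpha_d)$ with $\sum_{l:\,k\in\cP_l}\alpha_l\le1-e^*$ for all $k\in\cS$.
\end{itemize}
\end{lemma}

\begin{proof}
There are finitely many families. So there is $\mu'>\mu$ such that any family carrying a distribution with $\max_k\alpha[k]\le\mu'$ is admissible. Choose $0<\delta<2^{-K}$ with $\mu/(1-2^K\delta)\le\mu'$.

Let $\cF=\{\cP:N_\cP\ge\delta N\}$. Its batches contain at least $(1-2^K\delta)N$ files. The distribution on $\cF$ proportional to $N_\cP$ therefore has $\alpha[k]\le\mu'$ for all $k$. So $\cF$ is admissible.

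Since $\mu<1$, the family $\cF$ contains a set other than $[K]$. By \eqref{eq:game}, $\beta(\cF,\cS)$ cannot decrease when $\cS$ is enlarged. Its minimum over $\cS\in\cF$ is thus attained at some $\cS\ne[K]$. This minimum is at most $1-e^*$, and it is at most $\mu$ by admissibility.

Take $\alpha$ attaining the second expression in \eqref{eq:game} for this $\cS$. Then $\alpha_\cS\le\mu<1$. Condition $\alpha$ on $\cF\setminus\{\cS\}$. For $k\in\cS$, this replaces $\alpha[k]$ by $(\alpha[k]-\alpha_\cS)/(1-\alpha_\cS)\le\alpha[k]$.
\end{proof}

Fix a scheme for the median, and apply Lemma~\ref{lem:heavy} to its placement. Choose a function whose reducer lies outside $\cS$, and fix the values of all other functions. For an integer $n_0\ge1$, put
\begin{equation}\label{eq:grid}
s_l=\lfloor n_0^{\alpha_l}\rfloor,\qquad n=s_1\cdots s_d,\qquad\text{so that}\quad 2^{-d}n_0\le n\le n_0 .
\end{equation}

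Suppose that we prepare $s_l$ \emph{versions} of the values of each batch $\cB_{\cP_l}$, and one version of every other batch except $\cB_\cS$. Given the values of $\cB_\cS$, each of the $n$ ways to choose the versions defines an input. Over these $n$ inputs, a node $k\in\cS$ sees only $\prod_{l:\,k\in\cP_l}s_l\le n_0^{1-e^*}$ combinations of versions. The messages of the other nodes, and the reducer's own values, do not depend on $\cB_\cS$. Hence, with the versions fixed, \emph{the list of all $n$ outputs is determined by a string of fixed length at most}
\begin{equation}\label{eq:budget}
Z=n_0^{1-e^*}(\ell_1+\dots+\ell_K)=n_0^{1-e^*}LQT\quad\text{\emph{bits}}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Take $n_0=\lfloor2^{-K-2}\min\{\delta,1-\mu\}N\rfloor$, and reserve $n_0$ files in each $\cB_{\cP_l}$. Every value outside $\cB_\cS$ will be $0$ or $2^T-1$. Give the value $0$ to exactly $\max\{0,\tau-N_\cS\}$ of the unreserved files outside $\cB_\cS$. There are enough such files, because $N-N_\cS\ge(1-\mu)N\ge dn_0$ and $\tau\le N-dn_0$.

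Let $A_1\le\dots\le A_{N_\cS}$ be the values of $\cB_\cS$, and put $i_0=\min\{\tau,N_\cS\}>dn_0$. If exactly $u_l$ of the reserved files of $\cB_{\cP_l}$ have the value $0$, the median is
\begin{equation}\label{eq:pointer}
A_{i_0-(u_1+\dots+u_d)} .
\end{equation}
For $0\le a_l<s_l$, let version $a_l$ of $\cB_{\cP_l}$ have $u_l=a_ls_1\cdots s_{l-1}<n_0$. Then $u_1+\dots+u_d$ takes each of the values $0,\dots,n-1$ once. So the list of outputs consists of $A_{i_0-n+1},\dots,A_{i_0}$.

These can be any nondecreasing sequence of $n$ values. The number of such sequences is at least $2^{Tn}/n!\ge(2^T/N)^n\ge2^{Tn/2}$. Hence $Z\ge Tn/2$. By \eqref{eq:grid} and \eqref{eq:budget},
\[
L\ge\frac{n_0^{e^*}}{2^{d+1}Q}=\Omega(N^{e^*}).\qedhere
\]
\end{proof}

\begin{remark}\label{rem:forward}
The same inputs show that coding is necessary. Consider a scheme in which each node forwards some of its values unaltered, chosen using all of its local data. Require that the median be one of the values that the reducer receives or stores.

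Let the $A_i$ be distinct and different from $0$ and $2^T-1$. Choose the $u_l$ independently and uniformly from $\{0,\dots,n_0-1\}$. Since $\cF$ is admissible and $\mu<1$, every node of $\cS$ lies outside some $\cP_l$. Given that node's data, any particular value is the median \eqref{eq:pointer} with probability at most $1/n_0$. By the union bound, the nodes must forward at least $n_0=\Omega(N)$ values on average. \hfill$\square$
\end{remark}

\section{Conclusion}

For aggregates without a combiner, redundant storage can change the growth rate of the shuffle. For a fixed cluster, one round and values of sufficiently large polynomial length, we determined the optimal load exponent of the median. We did so both for worst-case values and for independent uniform values. The worst-case exponent is achievable for every rank-weighted sum, and it approaches $1-\mu$ on large clusters. The main remaining question is the optimal exponent for values of $O(\log N)$ bits, where our scheme gives a polynomial saving but is not shown to meet the converse.

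\appendices

\section{Evaluation of the Load Exponent}

We prove Theorem~\ref{thm:exponent}.

\emph{Left inequality.}
Let $\cF$ be admissible. Consider the linear program that minimizes $\max_k\alpha[k]$ over distributions on $\cF$, and take an optimal vertex $\alpha$. The program has $|\cF|+1$ variables, one equality and $K$ node constraints, besides nonnegativity. So at most $K$ coordinates of $\alpha$ are nonzero, and some $\cS\in\cF$ has $\frac1K\le\alpha_\cS\le\mu$. Conditioning $\alpha$ on $\cF\setminus\{\cS\}$ and using \eqref{eq:game}, we get
\[
\beta(\cF,\cS)\le\frac{\mu-\alpha_\cS}{1-\alpha_\cS}=1-\frac{1-\mu}{1-\alpha_\cS}\le1-(1-\mu)\frac K{K-1}.
\]

\emph{Cases of equality.}
For $r=\mu K$, the left side of \eqref{eq:bounds} is $\frac{K-r}{K-1}$. A symmetric design has $K$ blocks of size $r$. Each point lies in $r$ blocks, and two distinct blocks share $\frac{r(r-1)}{K-1}$ points. The blocks therefore form an admissible family. The uniform distribution on one block gives every block mass at least $\frac{r-1}{K-1}$. Hence $e^*\le\frac{K-r}{K-1}$.

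Next suppose that $K-1=sb$, where $b=K-r$. Identify the nodes with $\mathbb Z_K$, and let $\cF$ consist of the complements of the $K$ cyclic intervals of length $b$. Each node lies in $r$ of these sets, so $\cF$ is admissible. By symmetry it suffices to consider the complement $\cS$ of $\{1,\dots,b\}$. The $s$ nodes $b+1,2b+1,\dots,sb+1$ lie in $\cS$, and a cyclic interval of length $b$ contains at most one of them. The uniform distribution on these nodes gives $\beta(\cF,\cS)\ge1-\frac1s$. Hence $e^*\le\frac1s=\frac{K-r}{K-1}$.

\emph{Right inequality.}
Since $e^*\le1$, we may assume that $\mu>4/\sqrt K$. By Bertrand's postulate there is a prime $p$ with $\sqrt K/2<p\le\sqrt K$. Choose $I\subset\mathbb F_p$ of size $u=\lfloor\mu p\rfloor$, so that $2\le u<p$. Label $p(p-1)$ of the nodes by the pairs $(a,b)\in\mathbb F_p^2$ with $a\ne0$. For $x\in\mathbb F_p$, put $\cP_x=\{(a,b):ax+b\in I\}$.

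Each labelled node lies in $u$ of these $p$ sets, so they form an admissible family. We have $|\cP_x|=u(p-1)$, and $|\cP_x\cap\cP_y|=u(u-1)$ for $x\ne y$. The uniform distributions on the sets $\cP_x$ give
\[
1-e^*\ge\frac{u-1}{p-1}\ge\mu-\frac2p\ge\mu-\frac4{\sqrt K}.
\]

\emph{The condition $e^*<1$.}
If $\cS$ is disjoint from some member of $\cF$, then $\beta(\cF,\cS)=0$. Otherwise the uniform distribution on $\cS$ gives $\beta(\cF,\cS)\ge1/K$. \hfill$\square$

\section{Values of Any Length}

We prove Theorem~\ref{thm:short}. The idea is to pack consecutive values of a sorted batch into long vectors. Lemma~\ref{lem:delivery} then replaces the second pass of a two-pass selection in the style of~\cite{MP}.

Use the placement of Section~\ref{sec:placement}, with $\beta=1-e^*>0$. Let $C_2=C_2(d,\beta/4)$, and put
\[
\zeta=\frac1{2C_2+2},\qquad b=\lceil N^{1-\zeta}\rceil .
\]
Fix a function and a set $\cS\in\cF$. Cut the sorted values of $\cB_\cS$ into $n=\lceil N_\cS/b\rceil$ groups of $b$ consecutive values; the last group may be shorter. Call the first value of a group its \emph{head}. Let $y_l(i)$ be the number of values of $\cB_{\cP_l}$ that precede the head of group $i$. That head has rank
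\[
\rho(i)=(i-1)b+1+\sum_ly_l(i).
\]
The nodes send all the numbers $y_l(i)$, which takes $O(N^\zeta\log N)$ bits. The reducer then knows the last index $i^*$ with $\rho(i^*)\le\tau$, if there is one.

\emph{It suffices to deliver group $i^*$ of every batch.}
All values in earlier groups have rank below $\tau$, and all values in later groups have rank above $\tau$. If $i^*$ does not exist, the whole batch has rank above $\tau$. The reducer knows the total number $u$ of values in earlier groups, over all batches. The median is the $(\tau-u)$-th smallest value in the union of the groups $i^*$.

\emph{Delivery.}
Put $\tilde\rho(i)=i-1+\sum_l\lfloor y_l(i)/b\rfloor$. This is a strictly increasing sequence of integers, and
\[
b\tilde\rho(i)<\rho(i)\le b\big(\tilde\rho(i)+d\big).
\]
Suppose that $i^*$ exists. Then $b\tilde\rho(i^*)<\tau$, so there is a last index $i'$ with $b\tilde\rho(i')<\tau$, and $i^*\le i'$. If $i'>d$, then
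\[
\rho(i'-d)\le b\big(\tilde\rho(i'-d)+d\big)\le b\tilde\rho(i')<\tau .
\]
So in all cases $i'-d\le i^*\le i'$.

Let $A_i$ be the concatenation of groups $i-d,\dots,i$, with missing values replaced by zeros. It is a binary vector of length $t=(d+1)bT$, and it suffices to deliver $A_{i'}$. Define tables
\[
x_l(i)=\big(\lfloor y_l(i)/b\rfloor,\ \lfloor y_l(i+1)/b\rfloor\big),\qquad\text{with }y_l(n+1)=0 .
\]
We have $i=i'$ exactly when $b\tilde\rho(i)<\tau$ and either $i=n$ or $b\tilde\rho(i+1)\ge\tau$. This condition is a function of $i,x_1(i),\dots,x_d(i)$. Let $\psi$ be its indicator.

Apply Lemma~\ref{lem:delivery} with $R=\mathbb Z_2$, $\epsilon=\beta/4$ and $M=(\lfloor N/b\rfloor+1)^2=\Theta(N^{2\zeta})$. For large $N$ its length condition holds, because $M^{C_2}=O(N^{1-2\zeta})$ and $t\ge N^{1-\zeta}$. The number of bits sent is
\[
O(n^{1-\beta}M^{\beta/4}bT)=O(N^{1-\zeta\beta/2}\,T).
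\]
Since $\zeta\le\frac14$, this also bounds the cost of sending the numbers $y_l(i)$. The theorem follows with $\theta=\zeta\beta/2$. \hfill$\square$

\section{Independent Values}

We prove Theorem~\ref{thm:iid}.

\emph{Achievability.}
Use the placement of Section~\ref{sec:placement}. Except with probability at most $QN^22^{-T}$, no function has two equal values. Given this event, the order of the values of each function is uniformly random.

Fix a function and a batch $\cB_\cS$, and let $U$ be the number of values in the batch with rank at most $\tau$. Then $U$ is hypergeometric, and its mean is within $\frac12$ of $N_\cS/2$. Hoeffding's inequality for sampling without replacement~\cite{Hoeffding} gives $\Pr[|U-\mathbb EU|\ge x]\le2e^{-2x^2/\tau}$. So, except with probability $2N^{-2}$, the index $U$ lies in the window
\[
\{i:\ |i-N_\cS/2|\le\sqrt{N\ln N}+1\}
\]
of positions in the sorted batch. For large $N$, this holds for all functions and all batches with probability at least $1-1/N$.

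In that event, the values before a window have rank below $\tau$, and those after it have rank above $\tau$. If $e^*=1$, send the windows, from which the reducer can read off the median. If $e^*<1$, run the scheme of Section~\ref{sec:computing} with the sum \eqref{eq:contribution} restricted to the window. This uses Lemma~\ref{lem:delivery} with $n=O(\sqrt{N\log N})$, $M=N+1$ and $\epsilon/2$ in place of $\epsilon$. In both cases the load is $O(N^{e^*/2+\epsilon})$.

\emph{Converse.}
Use the notation of Section~\ref{sec:converse}. By averaging, fix the values of the other functions so that the conditional error probability is at most $1/N$. Let $c_0\ge1$ be an absolute constant such that every point probability of a binomial distribution with $\nu$ trials and success probability in $[\frac14,\frac34]$ is at most $c_0/\sqrt\nu$. In \eqref{eq:grid}, take
\[
n_0=\Big\lfloor\frac{\delta^{3/2}}{4c_0}\sqrt N\Big\rfloor .
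\]

Draw the values of $\cB_\cS$ and all versions of all other batches independently and uniformly. Each choice $a=(a_1,\dots,a_d)$ of versions gives an input with the correct distribution. Let $Y_a$ be its median. At most $N^{3/2}$ values are drawn. So the event $\mathcal D$ that they are all distinct has probability at least $1-N^32^{-T}\ge1-1/N$.

Call $a$ \emph{good} if $\mathcal D$ holds, the scheme is correct on input $a$, the median $Y_a$ comes from $\cB_\cS$, and $Y_{a'}\ne Y_a$ for all $a'\ne a$. Given $\mathcal D$, symmetry shows that $Y_a$ comes from $\cB_\cS$ with probability $N_\cS/N\ge\delta$. By the law of large numbers, the event $\mathcal C_a$ that $2^{-T}Y_a\in[\frac14,\frac34]$ has probability $1-o(1)$.

Let $a'\ne a$, and choose $l$ with $a'_l\ne a_l$. Condition on everything except version $a'_l$ of $\cB_{\cP_l}$. This fixes $Y_a$. If $\mathcal D$ holds and $Y_{a'}=Y_a$, then exactly $\tau-1$ values of input $a'$ are below $Y_a$. This prescribes the number of values below $Y_a$ in the remaining version. That number is binomial, with at least $\delta N$ trials and success probability $2^{-T}Y_a$. Therefore
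\[
\Pr[\mathcal D,\ \mathcal C_a,\ Y_{a'}=Y_a]\le\frac{c_0}{\sqrt{\delta N}} .
\]
The sum of these probabilities over $a'\ne a$ is at most $\delta/4$. For large $N$, each $a$ is thus good with probability at least $\delta/2$.

It follows that, with probability at least $\delta/4$, at least $g=\lceil\delta n/4\rceil$ of the $n$ choices are good. The list of outputs then contains $g$ distinct values of $\cB_\cS$.

Now condition on all the versions. By \eqref{eq:budget}, at most $2^Z$ lists can occur. The values of $\cB_\cS$ are still independent and uniform. So a fixed list of length $n$ contains $g$ of them with probability at most
\[
\binom Ng(n2^{-T})^g\le(N^22^{-T})^g\le2^{-gT/2}.
\]
Hence $\delta/4\le2^{Z-gT/2}$, which gives $Z=\Omega(n_0T)$. By \eqref{eq:budget}, $L=\Omega(n_0^{e^*})=\Omega(N^{e^*/2})$. \hfill$\square$

\end{document}
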